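# JOINT IDENTIFICATION OF POTENTIAL RESPONSE TIMES BY RANDOMIZED SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When feedback is delayed, a treatment can change both whether a unit responds and when. How many units it harms, and how much time it saves for those who would respond anyway, depend on the joint law of two potential response times, of which at most one is seen. Earlier work recovers features of this law by assuming monotonicity, principal ignorability or rank preservation. We show that switching the treatment on and off at random identifies the entire law without these assumptions. Each unit may have its own unobserved pair of hazard curves, drawn from an arbitrary distribution on function space. We require that exposure act either instantly or through an additive unit-specific lag, and that a unit face the same random shocks under every schedule. We prove that no bounded number of switches suffices, and that the minimax rate over all designs is exactly of order $\log\log n/\log n$. An explicit estimator, SR-DF (Switchback Reweighting with Delayed Feedback), attains this rate. If the assumption on shocks is dropped, switching still identifies the sharp lower bound on harm that one would obtain by observing the hidden heterogeneity.

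## 1 INTRODUCTION

Treatments in medicine and commerce are often judged by an event that arrives late or never, such as a remission or a purchase (Chapelle, 2014). A discount may create purchases among some customers, bring them forward among others, and deter a third group. A two-arm experiment reveals the distribution of the response time in each arm, but it does not reveal the sizes of these groups.

The usual remedy is to restrict how the two potential outcomes are paired. Rank preservation fixes the pairing (Robins & Tsiatis, 1991). Monotonicity declares that nobody is harmed (Tian & Pearl, 2000). Principal ignorability gives different latent groups a common outcome distribution (Ding & Lu, 2017). Without such restrictions one ordinarily settles for bounds (Heckman et al., 1997; Zhang & Rubin, 2003).

Anonymous (n.d.) formulated the delayed feedback problem through potential response times $D(0)$ and $D(1)$. Under monotonicity and principal ignorability, that paper identifies the mean effect on response time among units who respond under both treatments. It leaves the weakening of its assumptions open.

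We use the delay itself to address this question: while a unit has not yet responded, its treatment can still be changed. For example, let $\xi=\pm1$ be a hidden fair sign, and let $0<\theta<a$. In population A the hazard is $a-\theta\xi$ without treatment and $a+\theta\xi$ with it. In population B it is $a+\theta\xi$ in both cases. Every arm of both populations has survival curve $e^{-at}\cosh(\theta t)$, although treatment affects everyone in A and no one in B. If the treatment is switched at time $1/2$, survival to time $1$ is $e^{-a}$ in A and $e^{-a}\cosh\theta$ in B. Early exposure selects survivors according to their individual effects, and later exposure measures that selection.

Our contributions are as follows.

- We show that randomized switching identifies the distribution of individual effect curves among survivors, and that this is exactly the information in the data. No cross-world assumption is needed for this step.
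- Under shared shocks, we identify the joint law of the response times under any finite collection of schedules. This includes all principal strata and the effect on response time.
- We show that every bounded budget of switches fails to identify these quantities.
- We determine the minimax rate over all sequential designs. Infinite-dimensional hidden heterogeneity costs no more, in order, than one hidden scalar.

## 2 POTENTIAL RESPONSE TIMES UNDER SWITCHING

### 2.1 NOTATION AND SETUP

Time is scaled so that the study window is $[0,1]$. A *schedule* is a function $w:[0,1]\to\{0,1\}$ with finitely many switches. The constant schedules are written $0$ and $1$. Each unit has covariates $X\in\mathbb R^d$ and a potential response time $D(w)\in(0,1]\cup\{\infty\}$, where $\infty$ means no response in the window. Put $Y(w)=\mathbb I\{D(w)\le1\}$. If the window contains all responses, as under the time sufficiency condition of Anonymous (n.d.), then $Y(w)$ is the eventual outcome.

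Units are independent and identically distributed. We observe $X$, an assigned schedule $W$, an observation time $T$, and the response time $D=D(W)$ censored at $T$. Each unit yields at most one event.

Each unit also has a latent state $U$. It includes $X$ and may include whole trajectories of unmeasured processes. Given $U$, the time $D(w)$ has an integrable hazard $h_w\ge0$:

$$\mathbb P(D(w)>t\mid U)=e^{-\Lambda_w(t)},\qquad \Lambda_w(t)=\int_0^t h_w(u)\,du .$$

The *individual effect curve* is $\Delta=h_1-h_0$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. Probabilities in this section are conditional on $X=x$, which we usually suppress.

### 2.2 PARAMETERS OF INTEREST

Our main target is the joint survival function

$$Q(s,t)=\mathbb P(D(0)>s,\ D(1)>t),\qquad s,t\in[0,1].$$

It determines the sizes of the four principal strata (Frangakis & Rubin, 2002), listed in Table 1.

**Table 1:** Principal strata in terms of $Q$.

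| Group | $Y(0)$ | $Y(1)$ | Probability |
|---|---|---|---|
| PP | 1 | 1 | $1-Q(1,0)-Q(0,1)+Q(1,1)$ |
| NP (helped) | 0 | 1 | $Q(1,0)-Q(1,1)$ |
| PN (harmed) | 1 | 0 | $Q(0,1)-Q(1,1)$ |
| NN | 0 | 0 | $Q(1,1)$ |

It also determines $\tau_D=\mathbb E[D(1)-D(0)\mid \mathrm{PP}]$ whenever $\mathbb P(\mathrm{PP})>0$. Indeed, $\mathbb P(D(0)>u,\mathrm{PP})=Q(u,0)-Q(u,1)-Q(1,0)+Q(1,1)$. Integrating this and its analogue for $D(1)$ gives

$$\mathbb P(\mathrm{PP})\,\tau_D=Q(1,0)-Q(0,1)+\int_0^1\{Q(0,u)-Q(u,0)+Q(u,1)-Q(1,u)\}\,du. \tag{1}$$

A further target does not depend on how the potential outcomes are paired:

$$\beta=\mathbb E\big[\{\mathbb P(Y(0)=1\mid U)-\mathbb P(Y(1)=1\mid U)\}_+\big].$$

This is the gain in response rate, over treating everyone, of an oracle that sees $U$ and assigns the better arm. It bounds what any assignment based on features of $U$ can gain.

### 2.3 IDENTIFIABILITY RESULTS

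We use four assumptions.

**Assumption 1 (Randomized Switching).** Given $X$, the three objects $W$, $T$ and $(U,D(\cdot))$ are independent, and $\mathbb P(T\ge1\mid X)>0$. The support of $W$ given $X$, in the weak topology of $L^2[0,1]$, contains all functions with values in some interval $J\subset[0,1]$ of positive length.

**Assumption 2 (Additive Exposure).** For each $t$ there is a function $\kappa_t\in L^1[0,t]$, determined by $U$, such that for all schedules
$$\Lambda_w(t)=\Lambda_0(t)+\int_0^t w(u)\kappa_t(u)\,du .$$

**Assumption 3 (Effect Clock).** A known one of the following holds: **(I)** $\kappa_t(u)=\Delta(u)$, or **(L)** $\kappa_t(u)=\Delta(t-u)$.

**Assumption 4 (Shared Shocks).** There is a unit-rate Poisson process $\mathcal N$ on $[0,1]\times(0,\infty)$, independent of $U$, such that $D(w)=\inf\{t:(t,z)\in\mathcal N\text{ for some }z\le h_w(t)\}$.

Assumption 1 concerns the design. Rapidly alternating schedules converge weakly to fractional exposures, so a Markov on/off process with positive switching rates satisfies its support condition.

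Case (I), instantaneous action, says only that the hazard given $U$ depends on the current treatment. Since treatment is binary, additivity is then automatic. Case (L) describes a treatment that takes time to act. Switching on starts a copy of the unit's own curve $\Delta$, and switching off subtracts one. Neither case imposes a parametric form on the curves or on their distribution. Assumption 2 can be refuted by data, because Hölder's inequality makes survival log-convex in fractional exposure.

Assumption 4 says that a unit responds to the first opportunity that falls below its current threshold, and that treatment moves the threshold. It is our only cross-world assumption, and it cannot be tested. The direction of the effect may vary across units and over time. In particular, the assumption does not fix the pairing of the response times.

**Lemma 1.** *In case (I), the laws of $(D(0),D(1))$ allowed by Assumptions 2–4 are weakly dense among all laws on $([0,1]\cup\{\infty\})^2$.*

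All proofs are in Appendix A.2. Define a finite measure on $L^1[0,t]$ by

$$\nu_t(B)=\mathbb P(D(0)>t,\ \kappa_t\in B).$$

**Theorem 1.** *Under Assumptions 1 and 2, $\nu_t$ is identifiable for every $t\le1$. For a given design, two populations have the same observed law if and only if they have the same family $(\nu_t)_{t\le1}$.*

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\beta=\int\Big(e^{-\int_0^1\kappa}-1\Big)_+\nu_1(d\kappa)$$
*is identifiable, and it is the sharp lower bound on $\mathbb P(\mathrm{PN})$.*

The distribution of the baseline hazard $h_0$ is not identified. For instance, if $\Delta=0$, only the average survival curve is. Our main result is that the joint law does not need this missing information.

**Theorem 2.** *Under Assumptions 1–4, the joint law of $(D(w_1),\dots,D(w_r))$ is identifiable for all schedules $w_1,\dots,w_r$. In particular, $Q$, the four stratum probabilities and $\tau_D$ are identifiable. Moreover,*

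$$\mathbb P(\mathrm{PN})=\mathbb E\Big[e^{-\Lambda_1(1)}\Big(1-e^{-\int_0^1\Delta_-}\Big)\Big]. \tag{2}$$

By (2), monotonicity $Y(0)\le Y(1)$ holds exactly when $\Delta\ge0$ almost everywhere, almost surely. In this model, therefore, the observed law determines whether monotonicity holds.

The example in the introduction needed one switch. In general no fixed number is enough.

**Theorem 3.** *Fix an integer $q\ge0$, a constant $M>0$, and either case of Assumption 3. There are two populations satisfying Assumptions 2–4, with $h_0$, $h_1$ and the total variation of $\Delta$ bounded by $M$, that have different $\mathbb P(\mathrm{PN})$ and different $\tau_D$, but the same law of $D(w)$ for every schedule with at most $q$ switches.*

## 3 SR-DF: SWITCHBACK REWEIGHTING WITH DELAYED FEEDBACK

We estimate $Q$ by a weighted average of survival indicators, without fitting the distribution of the curves. Suppose that $0\le h_0,h_1\le M$, with $M$ known.

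**Design Step.** Choose an integer $k\ge2$. Divide the window into $m=k^3$ equal periods, grouped into $k$ consecutive blocks of $k^2$ periods. Give each unit independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$, and treat it in period $j$ when $\varepsilon_j=-1$.

Fix $s,t\in\{0,1/k,\dots,1\}$ with $v=\max(s,t)>0$. Only the first $vm$ signs are used. In case (L), renumber these signs in reverse order. If $\delta_j$ is the integral of $\Delta$ over period $j$, then

$$\mathbb P(D>v\mid U,\varepsilon)=\exp\Big\{-\Lambda_0(v)-\sum_{j\le vm}\frac{1-\varepsilon_j}{2}\delta_j\Big\}=Z\prod_{j\le vm}\{1+\varepsilon_j\tanh(\delta_j/2)\}, \tag{3}$$

where $Z=\mathbb P(D>v\mid U)$. Thus interactions between periods measure products of effects belonging to the same unit.

**Approximation Step.** For a block $i\le vk$, define

$$\psi_i(z)=\begin{cases}|z|,& i/k\le\min(s,t),\\ z,& s<i/k\le t,\\ -z,& t<i/k\le s.\end{cases}$$

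For $z\in[-1,1]^{vk}$, put

$$A(z)=\frac1k\sum_{i\le vk}\psi_i(z_i),\qquad F(z)=e^{-MA(z)/2}.$$

Form $A_r$ by replacing each $\psi_i$ with a polynomial of degree at most $r$ that, on $[-1,1]$, is bounded by $1$ in absolute value and lies within $C_0/(r+1)$ of $\psi_i$. Jackson's theorem and a rescaling supply these polynomials, with $C_0\ge1$ absolute. Define

$$P(z)=1+\sum_{j=1}^{k}\frac{(-M/2)^j}{j!}\,A_{\lfloor k/j\rfloor}(z)^j. \tag{4}$$

Higher powers use coarser approximations, so $P$ has total degree at most $k$.

**Reweighting Step.** For $\sigma\in\{\pm1\}^{vm}$, let $\bar\sigma$ be its vector of block averages. Expand $P(\bar\sigma)=\sum_{|S|\le k}c_S\prod_{j\in S}\sigma_j$. With $\rho=M/(2m)$, set

$$\Gamma(\varepsilon)=\sum_{|S|\le k}c_S\,\rho^{-|S|}\prod_{j\in S}\varepsilon_j. \tag{5}$$

Given $n$ units, $\widehat Q(s,t\mid x)$ is the average of $\Gamma(\varepsilon)\mathbb I\{D>v\}$ over those with $T\ge1$ and $\|X-x\|\le n^{-1/(2d)}$, clipped to $[0,1]$. An empty average is $0$. Set $\widehat Q(0,0\mid x)=1$, and round other arguments down to the grid. Table 1 and (1) then give estimates of the strata and of $\tau_D$.

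To estimate $\beta$, take $v=1$ and replace $F$ by $(e^{-M\bar z/2}-e^{M\bar z/2})_+$, where $\bar z$ is the mean of the $z_i$. Replace $P$ by the best uniform approximation of this function of degree $k$ in $\bar z$.

## 4 STATISTICAL PERFORMANCE

### 4.1 MODEL CLASS AND EVALUATION CRITERIA

Fix a point $x$ and a law of $(X,T)$ with $\mathbb P(\|X-x\|\le r,\ T\ge1)\ge c_0r^d$ for all $r\le1$, where $c_0>0$. Fix also $M,L,\alpha>0$ and $0<p_*\le(1-e^{-M/2})/2$. Let $\mathcal P$ contain the populations that satisfy Assumptions 2–4, in a given case, have $T$ independent of $(U,\mathcal N)$ given $X$, and obey the following conditions.

1. $0\le h_0,h_1\le M$ and $\mathbb E[V(\Delta)\mid X]\le M$, where $V$ is total variation on $[0,1]$.
2. At every $x'$, the values of $Q$ and $\beta$ differ from those at $x$ by at most $L\|x'-x\|^\alpha$.
3. $\mathbb P(\mathrm{PP}\mid X=x)\ge p_*$.

When estimating $\tau_D$, we truncate the estimate of $\mathbb P(\mathrm{PP})$ from below at $p_*$. The risk is the expected supremum error for $Q$, and the expected absolute error for scalar targets. The minimax risk takes the infimum over estimators and over sequential designs. Such a design may choose each schedule using the unit's $(X,T)$ and all earlier data. Constants $c,C$ depend only on the fixed parameters above.

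### 4.2 RESULTS

**Optimal Rate.** Let $r_n=\log\log n/\log n$.

**Theorem 4.** *For each of $Q(\cdot,\cdot\mid x)$, $\mathbb P(\mathrm{PN}\mid x)$, $\beta(x)$ and $\tau_D(x)$, the minimax risk over $\mathcal P$ lies between $c\,r_n$ and $C\,r_n$ for all large $n$. SR-DF with $k=\lfloor1/(16r_n)\rfloor$ attains the upper bound. The lower bound holds even if $h_0$ is a known constant and each $\Delta$ is constant in time.*

**Robustness to Carryover.** The conclusion degrades continuously when the hazard has a short, arbitrary memory.

**Theorem 5.** *In the definition of $\mathcal P$, replace Assumptions 2 and 3 by the following condition: $h_w(t)\in[0,M]$ is an arbitrary function of $U$, $t$ and the restriction of $w$ to $[t-\ell,t]\cap[0,1]$, for a known $0<\ell\le1/16$. Run SR-DF as in case (I), with $k=\lfloor\min\{1/(16r_n),\ell^{-1/4}\}\rfloor$, and withhold treatment during the last $\ell$ time units of each period. For large $n$, its risk for each of the four targets is at most $C(r_n+\ell^{1/4})$.*

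**Faster Regimes.** The slow rate comes from the kink of $\Delta_-$ in (2). Problems that avoid the kink can be much easier.

**Proposition 1.** *Consider $\mathcal P$ with no covariates and $T\ge1$.*

*(a) In case (I), suppose that monotonicity holds. Treat each unit in one arm until an independent time $R\sim\mathrm{Unif}(0,1)$, and call its response time $D^*$. Then*
$$\tau_D=\frac{\mathbb P(R<D^*\le1)-\mathbb E[D(0);\,D(0)\le1]}{\mathbb P(D(0)\le1)}.$$
*Hence this arm and a control arm give risk $O(n^{-1/2})$, without principal ignorability.*

*(b) Let $G=\int_0^1\Delta$. Without monotonicity, a suitable design estimates each fixed moment $\mathbb E[G^j;\,Y(0)=0]$ with risk $O(n^{-1/2}(\log n)^{2j+3/2})$.*

## 5 CONCLUSION

Randomizing treatment during the wait for feedback identifies the joint law of potential response times under infinite-dimensional hidden heterogeneity. With instantaneous effects, principal ignorability can be removed at no cost in rate. Removing monotonicity as well changes the optimal rate to $\log\log n/\log n$.

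The results have limits. Treatment must be switchable, and the joint law requires shared shocks. Statements about eventual outcomes still need a sufficiently long window. The worst-case rate is slow, and we have not evaluated SR-DF numerically. We do not know whether the exponent $1/4$ in Theorem 5 is optimal.

## REFERENCES

J. H. Abbring and G. J. van den Berg. The nonparametric identification of treatment effects in duration models. *Econometrica*, 71, 2003.

Anonymous. Counterfactual delayed feedback learning. Manuscript under double-blind review, n.d.

R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20, 1992.

I. Bojinov, D. Simchi-Levi, and J. Zhao. Design and analysis of switchback experiments. *Management Science*, 69, 2023.

C. N. Brinch. Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory*, 23, 2007.

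T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

O. Chapelle. Modeling delayed feedback in display advertising. In *KDD*, 2014.

X. Chen, M. O. Harhay, and F. Li. Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669, 2026.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

P. Ding and J. Lu. Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society: Series B*, 79, 2017.

C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 58, 2002.

J. J. Heckman, J. Smith, and N. Clements. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64, 1997.

N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. In *NeurIPS*, 2022.

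O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 26, 1979.

K. Noorbakhsh and M. Gomez-Rodriguez. Counterfactual temporal point processes. In *NeurIPS*, 2022.

S. Park, W. Lu, and S. Yang. Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585, 2026.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

R. A. J. Post, E. R. van den Heuvel, and H. Putter. Bias of the additive hazard model in the presence of causal effect heterogeneity. *Lifetime Data Analysis*, 30, 2024.

J. M. Robins and A. A. Tsiatis. Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics: Theory and Methods*, 20, 1991.

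J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

E. Torrini, M. Amico, N. Molinari, and C. Berenfeld. A Bayesian approach to causal cure models. arXiv:2607.19050, 2026.

J. L. Zhang and D. B. Rubin. Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics*, 28, 2003.

## A APPENDIX

### A.1 RELATED WORK

The strata and the estimand $\tau_D$ are those of Anonymous (n.d.). Torrini et al. (2026) study principal strata in cure models using conditional monotonicity. Chen et al. (2026) and Park et al. (2026) derive sharp sensitivity bounds when principal ignorability fails. Kallus (2022) gives sharp bounds on harm using observed covariates. Corollary 1 identifies the corresponding lower bound with the latent state in place of the covariates.

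The closest identification results concern duration models. Abbring & van den Berg (2003) use treatment timing in mixed proportional hazard models with finitely many unobservables. Brinch (2007) uses time-varying covariates to identify a model with scalar frailty. Post et al. (2024) show that selection on individual effects biases hazard differences, and that selection is our source of information. The transform argument in Theorem 1 is in the tradition of random coefficient models (Beran & Hall, 1992). Assumption 4 is Poisson thinning (Lewis & Shedler, 1979), which Noorbakhsh & Gomez-Rodriguez (2022) use to generate counterfactuals from given intensities. To our knowledge, the joint law has not previously been identified when the intensities are unobserved random functions with an unrestricted distribution.

Switchback designs for mean effects are studied by Bojinov et al. (2023). Polynomial approximation and moment matching for nonsmooth functionals come from Lepski et al. (1999) and Cai & Low (2011). Formula (5) inverts a noise operator on the Boolean cube, an idea familiar from population recovery (Polyanskiy et al., 2017).

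### A.2 THEOREMS AND PROOFS

#### A.2.1 The Proofs of Lemma 1, Theorem 1, Corollary 1 and Theorem 2

*Proof of Lemma 1.* Let $U=(A_0,A_1)$ have the law to be approximated. For $w\in\{0,1\}$ and $0<\eta<1$, set $h_w(t)=\eta^{-2}\mathbb I\{|t-A_w|\le\eta\}$. If $A_w=\infty$, then $D(w)=\infty$. Otherwise $|D(w)-A_w|\le\eta$ with probability at least $1-e^{-1/\eta}$. Let $\eta\to0$. $\square$

*Proof of Theorem 1.* Let $\mathcal W$ be the set of measurable functions from $[0,1]$ to $[0,1]$, with the weak $L^2$ topology. It is a compact metrizable space. Its elements are uniformly bounded, so convergence in $\mathcal W$ implies convergence of integrals against every $L^1$ function. Schedules are dense in $\mathcal W$: on each cell of a fine partition, treat for a fraction of time equal to the cell average of the target function.

For $w\in\mathcal W$, define

$$S_t(w)=\mathbb E\,e^{-\Lambda_0(t)-\int_0^tw\kappa_t}=\int e^{-\int_0^tw\kappa}\,\nu_t(d\kappa). \tag{6}$$

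The quantity $\Lambda_0(t)+\int_0^t w\kappa_t$ is nonnegative for schedules, and hence for all $w\in\mathcal W$. By bounded convergence, $S_t$ is continuous on $\mathcal W$ and at most $1$.

Assumption 1 gives $S_t(w)=\mathbb P(D>t\mid W=w,T\ge1)$ for almost every $w$ under the design. Two continuous functions that agree almost everywhere agree on the support. Hence $S_t(w)$ is identified for every $J$-valued $w$.

Let $I_1,\dots,I_r$ be a dyadic partition of $[0,t]$. Let $\mu$ be the image of $\nu_t$ under $\kappa\mapsto(\int_{I_j}\kappa)_{j\le r}$. Taking $w=b_j$ on $I_j$ identifies

$$\int e^{-b\cdot z}\mu(dz)\qquad\text{for all }b\in J^r.$$

Fix $b^0$ in the interior of $J^r$. The finite measure $e^{-b^0\cdot z}\mu(dz)$ has a finite, identified moment generating function near the origin. This determines that measure, and multiplication by $e^{b^0\cdot z}$ determines $\mu$.

The $\sigma$-fields generated by these vectors of integrals increase as the partition is refined. Their union generates the Borel $\sigma$-field of $L^1[0,t]$, because dyadic averages converge in $L^1$. The $\pi$–$\lambda$ theorem therefore determines $\nu_t$.

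Conversely, by (6) the family $(\nu_t)$ determines the law of each $D(w)$, and hence the observed law. $\square$

*Proof of Corollary 1.* We have $\beta=\mathbb E(e^{-\Lambda_1(1)}-e^{-\Lambda_0(1)})_+$, which equals the stated integral. For every coupling,

$$\mathbb P(\mathrm{PN}\mid U)\ge\{\mathbb P(Y(0)=1\mid U)-\mathbb P(Y(1)=1\mid U)\}_+ .$$

Now keep the hazards, draw an independent standard exponential variable $E$, and set $D(w)=\inf\{t:\Lambda_w(t)\ge E\}$. This leaves the observed law unchanged and gives equality. $\square$

*Proof of Theorem 2.* Fix $t_1,\dots,t_r\in[0,1]$, and let $t=\max_jt_j$. The event $\{D(w_j)>t_j\text{ for all }j\}$ says that $\mathcal N$ has no point in the union of the regions $\{u\le t_j,\ z\le h_{w_j}(u)\}$. Its probability is therefore

$$\mathbb E\exp\Big\{-\int_0^t\max_{j:\,t_j\ge u}h_{w_j}(u)\,du\Big\}
=\mathbb E\Big[e^{-\Lambda_0(t)}\exp\Big\{-\int_0^t\max_{j:\,t_j\ge u}(h_{w_j}-h_0)(u)\,du\Big\}\Big]. \tag{7}$$

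In both cases of Assumption 3, $\kappa_t$ determines $\Delta$ on $[0,t]$. In case (I), $h_w-h_0=w\Delta$ almost everywhere. In case (L), extend $w$ by zero to negative times, and let it jump by $e_i\in\{\pm1\}$ at times $s_i$. Differentiating Assumption 2 gives

$$(h_w-h_0)(u)=\sum_{i:\,s_i<u}e_i\,\Delta(u-s_i)\quad\text{for almost every }u.$$

Thus the last factor in (7) is a known measurable function of $\kappa_t$, and (7) is its integral against $\nu_t$. Theorem 1 identifies this integral. These probabilities determine the joint law.

Finally, $\max(h_0,h_1)=h_1+\Delta_-$. Substituting into $\mathbb P(\mathrm{PN})=Q(0,1)-Q(1,1)$ gives (2). $\square$

#### A.2.2 The Proof of Theorem 3

Put $K=q+2$, $a=M/2$ and $\gamma=M/(8K)$. Let $\phi_i$ equal $\gamma$ on the first half of $((i-1)/K,i/K)$, equal $-\gamma$ on the second half, and vanish elsewhere. Set

$$h_0=a,\qquad \Delta=\sum_{i=1}^K\xi_i\phi_i .$$

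In the first population, $\xi$ is uniform on the vectors in $\{0,1\}^K$ with even sum. In the second it is uniform on those with odd sum.

Extended by zero, $\Delta$ has total variation at most $4K\gamma=a$. The required bounds follow, and all hazards are nonnegative. In case (L), this is because $h_w(t)-a=\int_{[0,t]}w(t-u)\,d\Delta(u)$ for almost every $t$.

For any positive $b_1,\dots,b_K$,

$$\mathbb E_{\rm even}\prod_ib_i^{\xi_i}-\mathbb E_{\rm odd}\prod_ib_i^{\xi_i}=2^{1-K}\prod_i(1-b_i). \tag{8}$$

Let $w$ have at most $q$ switches, and fix $t$. Put $g(u)=w(u)\mathbb I\{u\le t\}$ in case (I), and $g(u)=w(t-u)\mathbb I\{u\le t\}$ in case (L). Then

$$\mathbb P(D(w)>t)=e^{-at}\,\mathbb E\prod_ib_i^{\xi_i},\qquad b_i=e^{-\int g\phi_i}.$$

The function $g$ has at most $q+1$ jumps in $(0,1)$, so it is constant on one of the $K$ intervals. For that interval $b_i=1$. By (8), the two survival probabilities agree.

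On the other hand, (2) gives $\mathbb P(\mathrm{PN})=e^{-a}(1-\mathbb E\prod_ib^{\xi_i})$ with $b=e^{-\gamma/(2K)}\ne1$. By (8), the two populations have different $\mathbb P(\mathrm{PN})$. They therefore have different positive values of $p=\mathbb P(\mathrm{PP})$.

If their values of $\tau_D$ differ, we are done. Otherwise let $\tau$ be the common value. A type with $h_0=a$ and $\Delta=a/2$ has negative $\tau_D$, and a type with $h_0=a$ and $\Delta=-a/2$ has positive $\tau_D$. Choose one whose value $\tau_0$ differs from $\tau$, and let $p_0>0$ be its PP probability. Mix each population equally with this type. The observed laws still agree, and the harm probabilities still differ. The new effect is $(p\tau+p_0\tau_0)/(p+p_0)$, which is strictly monotone in $p$, so the new effects differ. $\square$

#### A.2.3 The Upper Bounds in Theorems 4 and 5

Write $E_K(g)$ for the error of best uniform approximation of $g$ by polynomials of degree at most $K$, on a fixed compact interval centered at zero. We use three classical facts, with constants depending on the interval and on $g$.

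- **Jackson.** $E_K(g)\le C/(K+1)$ if $g$ is Lipschitz, and $E_K(g)\le C/K^2$ if $g'$ is Lipschitz.
- **Bernstein.** $E_K(|\cdot|)\ge c/K$ for $K\ge1$.
- **Duality.** For continuous $g$, there are probability measures $\pi,\pi'$ on the interval, with equal moments through order $K$, such that $\int g\,d(\pi-\pi')=2E_K(g)$.

See DeVore & Lorentz (1993) for the first two and Lepski et al. (1999) for the third.

*Step 1: a common product form.* In both theorems, (3) holds with $\delta_j$ replaced by numbers $d_j$, determined by $U$, such that

$$|d_j|\le M/m,\qquad\sum_j|d_j-\delta_j|\le2M/k. \tag{9}$$

For Theorem 4, take $d_j=\delta_j$.

For Theorem 5, note that $m\ell\le1/k\le1/2$. Because the preceding period ends with an untreated stretch of length $\ell$, the hazard in period $j$ depends on no sign other than $\varepsilon_j$. It equals $h_0$ if $\varepsilon_j=1$. If $\varepsilon_j=-1$, it equals $h_1$ except during the first and last $\ell$ time units of the period. Let $d_j$ be the integral over the period of the hazard for $\varepsilon_j=-1$ minus $h_0$. Then $|d_j|\le M/m$ and $|d_j-\delta_j|\le2M\ell$, which gives (9).

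*Step 2: polynomial error.* We have $|A|,|A_r|\le1$ and $|A-A_r|\le C_0/(r+1)$. Hence, for $j\le k$,

$$|A^j-A_{\lfloor k/j\rfloor}^j|\le C_0j^2/k .$$

For $j>k$, we have $|A^j|\le1\le C_0j^2/k$. Comparing (4) with the exponential series gives

$$\|P-F\|_\infty\le\frac{C_0}{k}\sum_{j\ge1}\frac{j^2(M/2)^j}{j!}\le\frac Ck. \tag{10}$$

The constant does not depend on the number of blocks.

*Step 3: the conditional mean.* Put $y_j=\tanh(d_j/2)/\rho$, so that $|y_j|\le1$. Given $U$, let $\sigma_j$ be independent signs with means $y_j$. By (3), (5) and the orthonormality of products of uniform signs,

$$\mathbb E[\Gamma(\varepsilon)\mathbb I\{D>v\}\mid U]=Z\sum_Sc_S\prod_{j\in S}y_j=Z\,\mathbb E[P(\bar\sigma)\mid U].$$

Let $\bar y$ be the vector of block averages of $y$. Each block has $k^2$ entries, so $\mathbb E[|\bar\sigma_i-\bar y_i|\mid U]\le1/k$. Also $|F(z)-F(z')|\le Ck^{-1}\sum_i|z_i-z'_i|$. With (10) and $Z\le1$, this yields

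$$\big|\mathbb E[\Gamma(\varepsilon)\mathbb I\{D>v\}\mid U]-ZF(\bar y)\big|\le C/k. \tag{11}$$

*Step 4: comparison with the target.* Let $B_i=((i-1)/k,i/k]$ and $Z_*=e^{-(\Lambda_0(v)+\Lambda_1(v))/2}$. Write $h_0$, $h_1$ and their maximum as $(h_0+h_1)/2$ plus $-\Delta/2$, $\Delta/2$ and $|\Delta|/2$, respectively. Then (7) becomes

$$Q(s,t)=\mathbb E\Big[Z_*\exp\Big\{-\frac12\sum_{i\le vk}\int_{B_i}\psi_i(\Delta)\Big\}\Big]. \tag{12}$$

We have $Z=e^{-\Lambda_0(v)-\sum_jd_j/2}\prod_j\cosh(d_j/2)$. By (9),

$$|\log Z-\log Z_*|\le M/k+M^2/(8m).$$

Both $Z$ and $Z_*$ are at most $1$, so $|Z-Z_*|\le C/k$.

Each $\psi_i$ is positively homogeneous and $1$-Lipschitz. Homogeneity gives

$$MA(\bar y)=\sum_i\psi_i\Big(\sum_{j\text{ in block }i}2\tanh(d_j/2)\Big).$$

By (9) and $|2\tanh(z/2)-z|\le|z|^3/12$, this is within $C/k$ of $\sum_i\psi_i(\int_{B_i}\Delta)$. Comparing $\Delta$ with its average on each block gives

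$$\sum_i\Big|\psi_i\Big(\int_{B_i}\Delta\Big)-\int_{B_i}\psi_i(\Delta)\Big|\le\frac{V(\Delta)}k .$$

The exponents in $F(\bar y)$ and in (12) lie in $[-M/2,M/2]$. Combining these bounds with (11) and $\mathbb EV(\Delta)\le M$ shows that

$$\big|\mathbb E[\Gamma(\varepsilon)\mathbb I\{D>v\}]-Q(s,t)\big|\le C/k. \tag{13}$$

For $\beta$, Jackson's theorem gives (10), and Step 3 is unchanged. With $G=\int_0^1\Delta$, we have $\beta=\mathbb E[Z_*(e^{-G/2}-e^{G/2})_+]$. Moreover, $M$ times the mean of the $y_j$ equals $\sum_j2\tanh(d_j/2)$, which is within $C/k$ of $G$. The same bias bound follows.

*Step 5: variance and localization.* By Parseval's identity and (10), $\sum_Sc_S^2\le\|P\|_\infty^2\le C$. Therefore $\mathbb E\Gamma^2\le(Ck^3)^{2k}$.

The number of selected units is at least $c_0\sqrt n/2$, except with probability at most $e^{-c_0\sqrt n/8}$. Given which units are selected, they are independent draws from a mixture of conditional populations at points within $n^{-1/(2d)}$ of $x$. Bound (13) applies to this mixture. Its $Q$ and $\beta$ lie within $Ln^{-\alpha/(2d)}$ of those at $x$.

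The expected maximum of the centered errors over the $(k+1)^2$ grid points is at most $k+1$ times their largest standard deviation. Rounding to the grid costs at most $2M/k$, since $D(0)$ and $D(1)$ have densities bounded by $M$ on $[0,1]$. The risk for $Q$ and for $\beta$ is thus at most

$$\frac Ck+C(k+1)(Ck^3)^kn^{-1/4}+Ln^{-\alpha/(2d)}+e^{-c_0\sqrt n/8}.$$

For $k\le1/(16r_n)$, the second term is at most $n^{-1/16+o(1)}$. The risk is therefore at most $C/k$. Table 1, identity (1) and the lower bound $p_*$ transfer this estimate to $\mathbb P(\mathrm{PN})$ and $\tau_D$. The stated choices of $k$ finish both proofs. $\square$

#### A.2.4 The Lower Bound in Theorem 4

Let $a=M/2$. Consider types with $h_0=a$ and $\Delta=\theta\in[-a,a]$, where $\theta$ is independent of $(X,T)$. In both cases (I) and (L), $h_w(t)=a+\theta w(t)$.

*Step 1: separated targets.* Given $\theta$, both $\mathbb P(\mathrm{PN})$ and $\beta$ equal

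$$g(\theta)=e^{-a}(e^{\theta_-}-1).$$

The function $g(\theta)-e^{-a}|\theta|/2$ has a Lipschitz derivative. By the theorems of Bernstein and Jackson, $E_K(g)\ge c/K$ for large $K$. Choose $\pi,\pi'$ by duality.

Let $N(\theta)=\mathbb E[D(1)-D(0);\,\mathrm{PP}\mid\theta]$, and define the entire function

$$H(b,e)=\int_0^1be^{-bt}\int_0^t\big(1-\exp(-eu)\big)\,du\,dt .$$

Under shared shocks, the earlier response time is the minimum of the later one and an independent exponential time of rate $|\theta|$. Therefore $N(\theta)=-H(a,\theta)$ for $\theta\ge0$, and $N(\theta)=H(a+\theta,-\theta)$ for $\theta\le0$. Since $H(b,0)=0$ for all $b$, the one-sided derivatives of $N$ at zero agree. So $N'$ is Lipschitz, and

$$\Big|\int N\,d(\pi-\pi')\Big|\le2E_K(N)\le C/K^2.$$

We have $|N|\le1$ and $N(a)<0$. Set $\eta=|N(a)|/4$. In the first population, draw $\theta$ from $\pi$ with probability $\eta$, and otherwise set $\theta=a$. Define the second population in the same way using $\pi'$.

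Their PP probabilities $p,p'$ are at least $\frac34(1-e^{-a})$, so both populations belong to $\mathcal P$. Their values of $\mathbb P(\mathrm{PN})$ differ by at least $c/K$, as do their values of $\beta$. By Table 1, their functions $Q$ are at least $c/K$ apart in supremum norm. Since $\mathbb P(\mathrm{PP})=1-e^{-a}-\mathbb P(\mathrm{PN})$, we also have $|p-p'|\ge c/K$.

Let $\bar N,\bar N'$ be the two population means of $N$. Then $|\bar N|\ge|N(a)|/2$ and $|\bar N-\bar N'|\le C/K^2$. For large $K$, the two values of $\tau_D$ satisfy

$$\Big|\frac{\bar N}{p}-\frac{\bar N'}{p'}\Big|\ge|\bar N|\,|p-p'|-\frac{|\bar N-\bar N'|}{p'}\ge\frac cK .$$

*Step 2: close observed laws.* Fix any schedule, and let $B(t)=\int_0^tw\in[0,1]$. Given $\theta$, the response time has density

$$(a+\theta w(t))\,e^{-at}e^{-\theta B(t)}$$

on $[0,1]$, and mass $e^{-a}e^{-\theta B(1)}$ at $\infty$. Replace $e^{-\theta B}$ by its Taylor polynomial of degree $K-1$, whose error is at most $e^aa^K/K!$. The resulting expressions have degree at most $K$ in $\theta$, so their means agree in the two populations. The total variation distance between the two laws of $D(w)$ is therefore at most

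$$\epsilon_K=(2a+1)e^aa^K/K!,$$

uniformly in $w$. Censoring cannot increase this distance.

For a sequential design, couple the two experiments unit by unit, using the same $(X,T)$ and the same design randomness. While the histories agree, the next schedules agree, and the next observations can be made to differ with probability at most $\epsilon_K$. The full data laws are thus within $n\epsilon_K$ in total variation.

Take $K=\lceil2/r_n\rceil$. Then $\log K!=(2+o(1))\log n$ and $a^K=n^{o(1)}$, so $n\epsilon_K\to0$. Le Cam's two-point inequality bounds each minimax risk from below by $c(1-n\epsilon_K)/K$, which is at least $c\,r_n$ after adjusting $c$. $\square$

#### A.2.5 The Proof of Proposition 1

(a) By (2), monotonicity gives $h_0\le h_1$. Hence $D(1)\le D(0)$ and $\mathrm{PP}=\{D(0)\le1\}$. For $w=\mathbb I_{[0,r]}$, Assumption 4 gives, almost surely,

$$\{D(w)>r\}=\{D(1)>r\},\qquad\{D(w)>1\}=\{D(1)>r,\ D(0)>1\}.$$

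Subtracting, $\mathbb P(r<D(w)\le1)=\mathbb P(D(1)>r,\mathrm{PP})$. Integration over $r$ gives $\mathbb P(R<D^*\le1)=\mathbb E[D(1);\mathrm{PP}]$, which proves the formula. Its three terms are means of bounded observed variables, and its denominator is at least $p_*$. Sample means, with the denominator truncated at $p_*$, attain the stated risk.

(b) For each unit draw $p\sim\mathrm{Unif}(0,1)$, and treat during the first fraction $p$ of each of $n$ equal periods. Since $w-p$ has mean zero on each period,

$$|\Lambda_w(1)-\Lambda_0(1)-pG|\le V(\Delta)/n .$$

Thus $\mathbb P(D>1\mid p)$ is within $M/n$ of $S(p)=\mathbb E\,e^{-\Lambda_0(1)-pG}$. The target is $(-1)^jS^{(j)}(0)$.

Let $k=\lceil\log n\rceil$, and let $S_k$ be the Taylor polynomial of $S$ at zero of degree $k$. On $[0,1]$, we have $|S-S_k|\le M^{k+1}/(k+1)!\le1/n$ for large $n$.

Let $\varphi_0,\dots,\varphi_k$ be the orthonormal Legendre polynomials on $[0,1]$. Define $\widehat S=\sum_i\widehat b_i\varphi_i$, where $\widehat b_i$ is the sample mean of $\varphi_i(p)\mathbb I\{D>1\}$. Each $\widehat b_i$ has variance at most $1/n$, so

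$$\mathbb E\|\widehat S-S_k\|_2^2\le(k+1)/n+C/n^2 .$$

A polynomial $f$ of degree at most $k$ satisfies $\|f\|_\infty\le(k+1)\|f\|_2$ on $[0,1]$. Markov's inequality for derivatives then gives $|f^{(j)}(0)|\le(2k^2)^j(k+1)\|f\|_2$. Apply this to $f=\widehat S-S_k$. Since $S_k^{(j)}(0)=S^{(j)}(0)$ for $k\ge j$, the estimator $(-1)^j\widehat S^{(j)}(0)$ has the stated risk. $\square$
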